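# When does a neural network for nonconvex quadratic programming stay convergent without exact symmetry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for neural networks that solve nonconvex quadratic programs rely on exact symmetry of the interconnections, which a circuit cannot provide. We determine when convergence survives implementation errors. We treat the projected gradient network of any quadratic function on any polytope. For a large penalty parameter, this includes the subgradient-based network for support vector machines with indefinite kernels. All trajectories converge under all sufficiently small Lipschitz perturbations and all transient disturbances if and only if small perturbations cannot create a closed polygon of equilibria. We express this condition in terms of the unperturbed Hessian and nearby critical sets. If the perturbation may contain arbitrary bounded delays, the exact condition is that the Hessian be nonsingular on certain faces. When it is nonsingular on every face, we give an explicit tolerance valid for all inputs, which is optimal up to an absolute constant over the class of polytopes. We also prove that complete stability of a symmetric cellular neural network is robust, uniformly in the input, under a generic condition on principal minors.

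## 1. Introduction

A support vector machine (SVM) with kernel $k$, data $x_1,\dots,x_n$ and labels $y\in\{-1,1\}^n$ is trained by solving

$$\min_{\alpha\in P}\ \phi_c(\alpha)=\tfrac12\alpha^TQ\alpha-c^T\alpha. \tag{1}$$

Here $Q=(y_iy_jk(x_i,x_j))$, $c=e=(1,\dots,1)^T$ and $P=\{\alpha\in[0,\gamma]^n:y^T\alpha=0\}$. For an indefinite kernel, (1) is in general nonconvex.

Liu and Xue [12] proposed a subgradient-based neural network (SGNN) for (1). Building on Forti, Nistri and Quincampoix [10], they used the Łojasiewicz inequality to show that its trajectories converge to critical points, exponentially or in finite time. Related dynamics are studied in the recent paper [15]. A principal motivation for such networks is their realization as circuits. In a circuit, however, $Q_{ij}$ and $Q_{ji}$ are separate components, amplifiers are slightly nonlinear, and signals are delayed. Then $\phi_c$ is no longer a Lyapunov function.

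Di Marco, Forti and Tesi showed that limit cycles can occur arbitrarily close to a symmetric network [7]. They later proved that robustness is generic within a family of third-order cellular networks, and discussed the question of larger classes [8]. Robustness results are also available for linear programming networks [6] and for symmetric networks with small delays [5].

General perturbation theory gives two kinds of conclusions. Gradient-like behavior persists when the equilibria persist as isolated invariant sets, as hyperbolic equilibria do [3]. Without such an assumption, trajectories approach a neighborhood of the critical set [1, 2], inside which they may oscillate. Neither conclusion settles the question for (1), whose critical points may be nonisolated, may violate strict complementarity, and may merge as $c$ varies.

In this paper, $Q$ is any symmetric matrix and $P$ is any polytope of positive dimension. We prove three results.

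1. Convergence survives all small Lipschitz perturbations, together with transient disturbances, exactly when small perturbations cannot create a *ring* of equilibria. We also determine when they can (Theorem 5.1, the main result).
2. If the perturbation may contain arbitrary bounded delays, convergence survives exactly when the critical set is finite for all nearby inputs (Theorem 4.2).
3. Suppose that the eigenvalues of $Q$ on all $M$ faces of $P$ have modulus at least $\mu>0$. Then every perturbation with Lipschitz constant below $\mu/(9M)$ is tolerated, whatever the input and the bounded delays. Without disturbances, convergence is exponential (Theorem 4.1).

To our knowledge, these are the first necessary and sufficient conditions for robust convergence of such networks in arbitrary dimension. They require no strict complementarity.

Section 2 collects preliminaries. Section 3 introduces the perturbed network and proves three estimates. Sections 4 and 5 treat perturbations with and without delays. Section 6 gives applications, and Section 7 concludes. We use the following notation.

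- $N_P(\alpha)$: the normal cone to $P$ at $\alpha$, empty if $\alpha\notin P$. $\operatorname{ri}$: relative interior.
- $F,G$: nonempty closed faces of $P$, including $P$. $M$: their number.
- $L_F$: the linear space parallel to $F$. $\Pi_F$: the orthogonal projector onto it.
- $N_F$: the normal cone to $P$ at the points of $\operatorname{ri}F$.
- $Q_F=\Pi_FQ|_{L_F}$. $\operatorname{ind}F$, $\operatorname{nul}F$: the numbers of its negative and zero eigenvalues. Both are zero for a vertex.
- $\mathcal C(c)=\{\alpha:c-Q\alpha\in N_P(\alpha)\}$: the critical set of (1).

## 2. Preliminaries

The cone $N_F$ spans $L_F^\perp$. A vector $u$ lies in $\operatorname{ri}N_F$ exactly when it *exposes* $F$, that is, when $F$ is the set of maximizers of $\langle u,\cdot\rangle$ on $P$. The graph of $N_P$ is the union of the polyhedra $F\times N_F$.

**Proposition 1** (Hoffman [11]). *If two polyhedra $A,B$ intersect, there is $h>0$ such that $\operatorname{dist}(x,A\cap B)\le h(\operatorname{dist}(x,A)+\operatorname{dist}(x,B))$ for all $x$.*

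**Proposition 2** (reduction lemma [9, Lemma 2E.4]). *Let $F\subset G$, $\alpha_*\in\operatorname{ri}F$ and $u_*\in\operatorname{ri}N_G$. Let $K$ be the cone generated by $G-\alpha_*$. For all $(d,w)$ near $(0,0)$,*
$$u_*+w\in N_P(\alpha_*+d)\iff w\in N_K(d).$$

This cone $K$ spans $L_G$, and the largest subspace it contains is $L_F$.

If an absolutely continuous curve in a convex set is differentiable at $t$, its derivative is orthogonal to every normal vector at that point. Consequently, if
$$\dot\alpha=-m+\zeta,\qquad m\in Q\alpha-c+N_P(\alpha), \tag{2}$$
then $\frac d{dt}\phi_c(\alpha)=\langle m,\dot\alpha\rangle$. Since $m+\dot\alpha=\zeta$, we obtain for almost all (a.a.) $t$
$$-2\frac d{dt}\phi_c(\alpha)=\|\dot\alpha\|^2+\|m\|^2-\|\zeta\|^2. \tag{3}$$

A pair of faces $F\subset G$ is *relevant to $c$* if $c\in QF+N_G$. A face $F$ is relevant if $(F,F)$ is. The sets $QF+N_G$ are finitely many closed polyhedra, which gives two facts.

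**(R1)** A pair relevant to an input sufficiently near $c$ is relevant to $c$.

**(R2)** If $(F,G)$ is relevant to $c$, there are inputs $c'=Q\alpha_*+u_*$ arbitrarily near $c$ with $\alpha_*\in\operatorname{ri}F$ and $u_*\in\operatorname{ri}N_G$.

## 3. The perturbed network

### 3.1. The model

We study
$$\dot\alpha(t)\in c-Q\alpha(t)-N_P(\alpha(t))+p\big(\alpha(t-\tau_1(t)),\dots,\alpha(t-\tau_q(t))\big)+\xi(t). \tag{4}$$

The delays are measurable, with values in some interval $[0,\bar\tau]$. A trajectory is a continuous curve $[-\bar\tau,\infty)\to P$ that is locally absolutely continuous on $[0,\infty)$ and satisfies (4) for a.a. $t\ge0$.

The map $p:(\mathbb R^n)^q\to\mathbb R^n$ has *gain* $\varepsilon$ if $\|p(a)-p(b)\|\le\varepsilon\max_j\|a_j-b_j\|$. It is *$\varepsilon$-small* if, in addition, $\|p\|\le\varepsilon$ on $P^q$. It is *memoryless* if $q=1$ and $\tau_1=0$. For instance, errors $\Delta Q$ and $\Delta c$ give the memoryless perturbation $p(\alpha)=\Delta c-\Delta Q\alpha$.

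The disturbance $\xi$ is always a *transient*: it is measurable and $\|\xi(t)\|\le\bar\xi(t)$ for some finite, nonincreasing, integrable $\bar\xi$.

**Definition.** The network is *robustly convergent at $c$* if, for some $\varepsilon>0$, every trajectory of (4) converges for every memoryless $\varepsilon$-small $p$ and every transient. It is *robustly convergent under delays* if this holds with all $q$ and all bounded delays allowed.

The SGNN of [12] has $\sigma\partial\psi$ in place of $N_P$. Its penalty $\psi$ is convex, vanishes on $P$, and dominates the sum of the distances to the box and to the hyperplane. By Proposition 1, $\psi\ge\operatorname{dist}(\cdot,P)/h$.

**Proposition 3.** *Let $\|f(t)\|\le B<\sigma/h$. Every solution of $\dot\alpha\in f-\sigma\partial\psi(\alpha)$ reaches $P$ in finite time and then solves $\dot\alpha\in f-N_P(\alpha)$. Conversely, every solution of the second inclusion solves the first.*

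*Proof.* Let $\pi$ be the projector onto $P$. For $g\in\partial\psi(\alpha)$, convexity gives $\langle g,\alpha-\pi\alpha\rangle\ge\psi(\alpha)$. Hence $\frac d{dt}\operatorname{dist}(\alpha,P)\le B-\sigma/h<0$ outside $P$. On $P$ we have $\sigma\partial\psi\subset N_P$.

Conversely, $u=f-\dot\alpha\in N_P(\alpha)$ is orthogonal to $\dot\alpha$, so $\|u\|\le B$. Then $\langle u,\beta-\alpha\rangle\le\langle u,\beta-\pi\beta\rangle\le\sigma\psi(\beta)$ for all $\beta$. ∎

Since the distance to $P$ does not increase, $B$ need only bound the forcing on a neighborhood of $P$ containing the initial data. Thus (4) describes the perturbed SGNN whenever $\sigma>hB$.

### 3.2. Basic estimates

**Property 1.** *Let $\alpha,\tilde\alpha\in F$, $m\in Q\alpha-c+N_F$ and $\tilde m\in Q\tilde\alpha-c+N_F$. Then*
$$Q_F(\alpha-\tilde\alpha)=\Pi_F(m-\tilde m),\qquad \phi_c(\alpha)-\phi_c(\tilde\alpha)=\tfrac12\langle m+\tilde m,\alpha-\tilde\alpha\rangle .$$
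*If all eigenvalues of $Q_F$ have modulus at least $\mu>0$, then*
$$\|\alpha-\tilde\alpha\|\le\frac{\|m-\tilde m\|}\mu,\qquad |\phi_c(\alpha)-\phi_c(\tilde\alpha)|\le\frac{\|m\|^2+\|\tilde m\|^2}{2\mu}.$$

*Proof.* The identities follow from $\alpha-\tilde\alpha\in L_F$ and $N_F\perp L_F$. For the inequalities, substitute $\alpha-\tilde\alpha=Q_F^{-1}\Pi_F(m-\tilde m)$. The mixed terms in the second identity cancel by symmetry. ∎

Define the compact sets
$$Z_F(c,\delta)=\{\alpha\in F:\operatorname{dist}(c-Q\alpha,N_F)\le2\delta\},\qquad Z(c,\delta)=\bigcup_FZ_F(c,\delta).$$
Then $\mathcal C(c)=Z(c,0)$. By Property 1, each $Z_F(c,0)$ is a polytope contained in a translate of $\ker Q_F$, and $\phi_c$ is constant on it.

The next estimate bounds the velocity independently of the size of the multipliers.

**Property 2.** *There is a constant $C_P$ with the following property. Suppose that $\dot\alpha\in f-N_P(\alpha)$ and $\|f-b\|\le\delta$ on $[t_0,t_1]$, where $b\in N_P(\alpha(t_0))$. Then $\|\dot\alpha\|\le C_P\delta$ for a.a. $t\in[t_0,t_1]$.*

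*Proof.* Let $G$ be the face exposed by $b$, so that $\alpha(t_0)\in G$. Suppose that $\operatorname{dist}(b,N_{\{w\}})\le2\delta$ for some vertex $w\notin G$. Proposition 1 gives $b'\in N_G\cap N_{\{w\}}$ with $\|b'-b\|\le2h\delta$, where $h$ depends only on $P$. The vector $b'$ exposes a strictly larger face. Replace $(b,\delta)$ by $(b',(1+2h)\delta)$. After at most $n$ replacements, no such vertex exists.

Now put $u=f-\dot\alpha$. If $\alpha(t)\notin G$, then $u(t)\in N_{\{w\}}$ for some vertex $w\notin G$. Hence $\|u-b\|>2\delta$ and $\|\dot\alpha\|>\delta$. It follows that
$$\langle b,\dot\alpha\rangle=\|\dot\alpha\|^2-\langle f-b,\dot\alpha\rangle>0.$$
The function $\langle b,\alpha(t)\rangle$ starts at its maximum over $P$ and increases whenever it is below that maximum. Therefore $\alpha$ stays in $G$. Then $\langle b,\dot\alpha\rangle=0$, and the same identity gives $\|\dot\alpha\|\le\delta$. We may take $C_P=(1+2h)^n$. ∎

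The *amplitude* of a bounded curve is the diameter of its $\omega$-limit set. It is zero exactly when the curve converges.

**Property 3.** *Let $z(t)$ be a bounded curve and $V$ a continuous function, with $z$ and $V\circ z$ locally absolutely continuous. Let $Z=Z_1\cup\dots\cup Z_M$ with each $Z_i$ compact. Suppose that $\frac d{dt}V(z)\le-\lambda\|\dot z\|$ for a.a. $t$ with $z(t)\notin Z$, where $\lambda>0$.*

*(i) The number $\limsup V(z)-\liminf V(z)$ is at most the Lebesgue measure of $V(Z)$.*

*(ii) If each $Z_i$ has diameter at most $a$, and $V$ varies by at most $b$ on each $Z_i$, then the amplitude of $z$ is at most $M(a+2b/\lambda)$.*

*Proof.* The function $V\circ z$ cannot cross upward an interval disjoint from $V(Z)$. So every number strictly between its lower and upper limits belongs to the compact set $V(Z)$. This proves (i).

For (ii), fix $t_1<t_2$. From the first time in $[t_1,t_2]$ at which $z$ meets some $Z_i$, skip to the last time in $[t_1,t_2]$ at which it meets that same $Z_i$. Continue from there with the sets not yet used. At most $M$ intervals are skipped. Across each, $z$ changes by at most $a$ and $V$ by at most $b$. At the remaining times $z\notin Z$, so the length traveled at those times is at most $(V(z(t_1))-V(z(t_2))+Mb)/\lambda$. By (i), $V(z(t_1))-V(z(t_2))\le Mb+o(1)$ as $t_1\to\infty$. The claim follows. ∎

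Part (i) is the usual argument with nearly critical values; compare [2].

Suppose that (2) holds with $\|\zeta\|\le\delta$ for large $t$, where $\delta>0$. Outside $Z(c,\delta)$ we have $\|m\|>2\delta$, so (3) gives
$$\frac d{dt}\phi_c(\alpha)\le-\tfrac12(\|\dot\alpha\|^2+3\delta^2)\le-\sqrt3\,\delta\|\dot\alpha\|. \tag{5}$$
Suppose also that the eigenvalues of $Q_F$ have modulus at least $\mu$ whenever $Z_F(c,\delta)\ne\emptyset$. Property 1 allows $a=4\delta/\mu$ and $b=4\delta^2/\mu$ in Property 3. Since $4+8/\sqrt3<9$,
$$\text{amplitude of }\alpha\le\frac{9M\delta}\mu,\qquad \limsup\phi_c(\alpha)-\liminf\phi_c(\alpha)\le\frac{4M\delta^2}\mu. \tag{6}$$

## 4. Tolerance and convergence rate with delays

We combine (6) with Sontag's small-gain principle for asymptotic amplitudes [14].

**Theorem 4.1.** *Suppose that all eigenvalues of all $Q_F$ have modulus at least $\mu>0$, and that $p$ has gain $\varepsilon<\mu/(9M)$. Then, for every $c$, every trajectory of (4) converges to a point $\nu$. If $\xi=0$, the trajectory has finite length and*
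$$\|\alpha(t)-\nu\|=O\Big(\exp\Big(-\frac t{2\bar\tau+6/\mu}\Big)\Big).$$

*Proof.* Let $D$ be the amplitude, let $\nu$ be an $\omega$-limit point, and put $\bar c=c+p(\nu,\dots,\nu)$. Then (2) holds with input $\bar c$ and $\limsup\|\zeta\|\le\varepsilon D$. By (6), $D\le9M\varepsilon D/\mu$. Hence $D=0$.

Now let $\xi=0$ and $E=\phi_{\bar c}(\alpha)-\phi_{\bar c}(\nu)$. For a.a. large $t$,
$$\|\alpha-\nu\|\le\|m\|/\mu,\qquad |E|\le\|m\|^2/(2\mu). \tag{7}$$
Indeed, $(\alpha,m)$ lies in one of the closed polyhedra $\{\alpha\in F,\ m\in Q\alpha-\bar c+N_F\}$. If this polyhedron contains $(\nu,0)$, then (7) is Property 1. Otherwise $\|m\|$ is bounded away from zero on it for $\alpha$ near $\nu$, and (7) again holds.

Put $R(t)=\sup_{s\ge t}\max\{E(s),\mu\|\alpha(s)-\nu\|^2\}$. Fix a large $t_0$ and let $t_1=t_0+\bar\tau$. For $t\ge t_1$ we have $\|\zeta\|^2\le\delta^2:=\varepsilon^2R(t_0)/\mu$. By (3) and (7), $\dot E\le-\mu|E|+\delta^2/2$. Since $E\to0$, this implies
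$$-\frac{\delta^2}{2\mu}\le E(t)\le\frac{\delta^2}{2\mu}+R(t_0)\exp(-\mu(t-t_1)).$$
On $I=[t,t+1/\mu]$, (7) and (3) now give
$$\begin{aligned}\mu\|\alpha(t)-\nu\|^2&\le\mu^2\int_I\|\alpha-\nu\|^2+2\mu\int_I\|\alpha-\nu\|\|\dot\alpha\|\\&\le2\int_I(\|m\|^2+\|\dot\alpha\|^2)\le\frac{6\delta^2}\mu+4R(t_0)\exp(-\mu(t-t_1)).\end{aligned}$$
As $6/81+4\exp(-3)<\exp(-1)$, we obtain $R(t_0+\bar\tau+3/\mu)\le\exp(-1)R(t_0)$. This proves the rate. The last display also shows that $\int_I\|\dot\alpha\|^2$ decays exponentially, so the length is finite. ∎

**Remark 1 (sharpness).** The tolerance $\mu/(9M)$ cannot be raised beyond $9\mu/M$, even for constant skew-symmetric errors without delay.

Let $P$ be a regular polygon with $l\ge5$ sides, center $0$ and inradius $1$. Let $Q=-I$ and $c=0$, so that $\mu=1$ and $M=2l+1$. Take $p(\alpha)=\varepsilon J\alpha$, where $J$ is rotation by a right angle and $\varepsilon=9/M$. Then $\tan(\pi/l)<\varepsilon<\cot(\pi/l)$. On an edge with coordinate $|s|\le\tan(\pi/l)$, the field $\alpha+\varepsilon J\alpha$ has outward component $1-\varepsilon s>0$ and tangential component $s+\varepsilon>0$. Hence the boundary of $P$ is a periodic orbit.

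**Remark 2 (delays in the nominal connections).** Suppose that each term $Q_{ij}\alpha_j$ is also delayed, by at most $\tau$. This adds to $\zeta$ a term of norm at most $\|Q\|_{\rm Fr}(\tau\int_{t-\tau}^t\|\dot\alpha\|^2)^{1/2}$, where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. By (3) and (6), the finite number $\delta=\limsup\|\zeta\|$ satisfies
$$\delta\le\Big(9M\varepsilon/\mu+\|Q\|_{\rm Fr}\sqrt{8M\tau/\mu+\tau^2}\Big)\delta.$$
If the bracket is less than one, then $\delta=0$, and every trajectory still converges.

**Theorem 4.2.** *The following statements are equivalent.*

*(i) The network is robustly convergent under delays at $c$.*

*(ii) $\mathcal C(c')$ is finite for all $c'$ near $c$.*

*(iii) $Q_F$ is nonsingular for every face $F$ relevant to $c$.*

*Proof.* Assume (iii). Then (ii) follows from (R1) and Property 1. If $p$ is $\varepsilon$-small, the first paragraph of the proof of Theorem 4.1 uses only $\|\bar c-c\|\le\varepsilon$ and values of $\delta$ close to $\varepsilon D\le\varepsilon\operatorname{diam}P$. For small $\varepsilon$, (R1) shows that $Z_F(\bar c,\delta)$ is empty unless $F$ is relevant to $c$. So (6) applies, and (i) follows.

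Suppose instead that $F$ is relevant and $0\ne v\in\ker Q_F$. Choose $c'=Q\alpha_*+u_*$ by (R2) with $G=F$. Since $Qv\in L_F^\perp=\operatorname{span}N_F$, we have $\alpha_*+sv\in\mathcal C(c')$ for small $|s|$. Thus (ii) fails. Take $p(a)=c'-c-\eta(a-\alpha_*)$ with delay $\pi/(2\eta)$. For small $r>0$, the curve $\alpha_*+r\sin(\eta t)v$ solves (4) with $\xi=0$. As $\eta$ and $c'-c$ can be arbitrarily small, (i) fails. ∎

## 5. The exact criterion without delays

Without delays, a segment of critical points need not destroy robustness. We call a simple closed polygon a *ring*. A pair $F\subset G$ is *flat* if some nonzero $v\in L_F$ satisfies $Qv\perp L_G$.

**Theorem 5.1.** *The following statements are equivalent.*

*(i) The network is robustly convergent at $c$.*

*(ii) For some $\varepsilon>0$, no memoryless $\varepsilon$-small $p$ has a ring in its equilibrium set $\{\alpha:c-Q\alpha+p(\alpha)\in N_P(\alpha)\}$.*

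*(iii) Both of the following hold:*

- *(a) for all $c'$ near $c$, the set $\mathcal C(c')$ contains no ring;*
- *(b) every flat pair $(F,G)$ relevant to $c$ has $\operatorname{nul}G=1$ and $\operatorname{ind}G=\operatorname{ind}F$.*

### 5.1. Proof that (i) implies (ii)

The idea of driving the state around a ring of equilibria is familiar from ring attractor models [16].

Let an $\varepsilon$-small $p$ have a ring $\Sigma$ of equilibria. Orient $\Sigma$. Let $T(\alpha)$ be its unit tangent, and let $l(\alpha)$ be the distance from $\alpha$ to the nearer endpoint of its edge. Distinct edges are disjoint or meet at a nonzero angle, so $lT$ is Lipschitz on $\Sigma$. Extend it to a Lipschitz map $g$ on $\mathbb R^n$. For small $\eta>0$, the map $p+\eta g$ is $2\varepsilon$-small.

Move along $\Sigma$ with speed $\eta l(\alpha)+\eta\exp(-\eta t)$. This curve solves (4) with perturbation $p+\eta g$ and a transient of norm $\eta\exp(-\eta t)$. If it converged, it would approach a vertex from behind without reaching it. Then $\frac d{dt}(l\exp(\eta t))=-\eta$ for large $t$, contradicting $l\ge0$. So the failure of (ii) implies the failure of (i). ∎

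### 5.2. Proof that (ii) implies (iii)

Constant perturbations give (a). Moreover, no relevant face $F$ has $\operatorname{nul}F\ge2$. Otherwise, as in Theorem 4.2, some nearby $\mathcal C(c')$ would contain a two-dimensional disk, and hence a ring.

Let $(F,G)$ be flat and relevant, with $\|v\|=1$. Join $F$ to $G$ by a chain of faces whose dimensions increase by one. All pairs in the chain are flat and relevant, so each face in it has nullity one. The index is nondecreasing along the chain. If $\operatorname{ind}G>\operatorname{ind}F$, we may therefore assume that $F$ is a facet of $G$.

Choose $c'=Q\alpha_*+u_*$ by (R2). The cone $K$ of Proposition 2 is a half-space of $L_G$ bounded by $L_F$. The form $Q$ is nonsingular on $L_F\cap v^\perp$, and $Qv\perp L_G$. Hence there is $w\in K\setminus L_F$ with $w\perp v$ and $Qw\perp L_F$. The increase of the index means that $\langle w,Qw\rangle<0$. Thus $Qw\in N_K(d)$ for all $d\in L_F$. Also $\pm Qv\in N_K(d)$ for all $d\in K$.

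For small $\eta,r>0$, put
$$\chi(s)=\eta\max\{r-|s|,0\},\qquad p(\alpha)=c'-c+\chi(\langle\alpha-\alpha_*,v\rangle)Qw.$$
By Proposition 2, for small $d$ the point $\alpha_*+d$ is an equilibrium exactly when
$$-Qd+\chi(\langle d,v\rangle)Qw\in N_K(d).$$
Both $d=sv$ and $d=sv+\chi(s)w$ satisfy this for $|s|\le r$. These points form the boundary of a triangle. Since $p$ can be arbitrarily small, this contradicts (ii). ∎

### 5.3. Proof that (iii) implies (i)

Assume (iii), and suppose that (i) fails. Then there are memoryless $\varepsilon_k$-small maps $p_k$ with $\varepsilon_k\to0$, transients $\xi_k$, and trajectories $\alpha_k$ of amplitudes $D_k>0$. Write
$$f_k=c-Q\alpha_k+p_k(\alpha_k)+\xi_k,\qquad u_k=f_k-\dot\alpha_k\in N_P(\alpha_k).$$
We pass to subsequences and discard initial parts of trajectories freely. Constants $C$ do not depend on $k$.

The plan is to magnify the oscillations to a fixed size, show that they cross a critical segment in both directions, and then show that this is impossible.

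**Step 1. After replacing $c$ by an arbitrarily close input, we may assume $\inf D_k>0$.**

Suppose $D_k\to0$. Choose an $\omega$-limit point $\nu_k$ of $\alpha_k$, and put
$$b_k=c-Q\nu_k+p_k(\nu_k),\qquad w_k=(\nu_k,b_k).$$
For large $t$ we have $\|\alpha_k-\nu_k\|\le2D_k$ and $\|f_k-b_k\|\le C_1D_k$, with $C_1$ independent of $k$. At some such time $t_0$ the inclusion holds and $\|\dot\alpha_k(t_0)\|\le2C_1D_k$. Otherwise
$$\langle b_k,\dot\alpha_k\rangle\ge\|\dot\alpha_k\|^2-C_1D_k\|\dot\alpha_k\|\ge2C_1^2D_k^2$$
for a.a. large $t$, contradicting boundedness. Property 2 with $b=u_k(t_0)$ gives $\|\dot\alpha_k\|\le CD_k$ after $t_0$. Hence there is a constant $R$ such that
$$\|(\alpha_k,u_k)-w_k\|\le RD_k\quad\text{for a.a. large }t. \tag{8}$$

Membership in the graph of $N_P$ is determined by the signs of finitely many affine functions $\ell_i$ on $\mathbb R^{2n}$. We may assume that $w_k$ converges and that $\ell_i(w_k)/D_k\to a_i\in[-\infty,\infty]$. Let $I$ be the set of indices for which $a_i$ is finite.

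The functions $\ell_i$, $i\in I$, vanish at $\lim w_k$. So the range of $(\ell_i)_{i\in I}$ is a linear subspace, and it contains $(a_i)_{i\in I}$. Hence there are points
$$\tilde w_k=(\tilde\nu_k,\tilde b_k)=w_k+o(D_k)\quad\text{with}\quad\ell_i(\tilde w_k)=D_ka_i\quad(i\in I).$$
For large $k$ and $\|w\|\le R+1$, the signs of all $\ell_i(\tilde w_k+D_kw)$ are independent of $k$.

Fix a large $j$, let $\lambda_k=D_j/D_k$, and define
$$(\hat\alpha_k,\hat u_k)=\tilde w_j+\lambda_k\big((\alpha_k,u_k)-\tilde w_k\big),\qquad \hat c=Q\tilde\nu_j+\tilde b_j.$$
By (8) and the agreement of signs, $\hat u_k\in N_P(\hat\alpha_k)$. Substitution gives
$$\frac d{dt}\hat\alpha_k=\hat c-Q\hat\alpha_k-\hat u_k+\hat p_k(\hat\alpha_k)+\lambda_k\xi_k,$$
where
$$\hat p_k(a)=\lambda_k\Big(c-Q\tilde\nu_k-\tilde b_k+p_k\big(\tilde\nu_k+(a-\tilde\nu_j)/\lambda_k\big)\Big).$$
The map $\hat p_k$ has gain $\varepsilon_k$, and $\hat p_k(\tilde\nu_j)=\lambda_k\,o(D_k)\to0$. So $\hat p_k\to0$ uniformly on $P$. Also, $\lambda_k\xi_k$ is a transient, and every $\hat\alpha_k$ has amplitude $D_j$.

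Finally, $\hat c\to c$ as $j\to\infty$. By (R1), condition (iii) holds at $\hat c$ for large $j$. We fix such a $j$ and drop the hats.

**Step 2. The trajectories cross one critical segment in both directions.**

For large $t$, (2) holds for $\alpha_k$ with $\|\zeta\|\le\delta_k$, where $0<\delta_k\to0$. As $\delta\downarrow0$, the compact sets $\phi_c(Z(c,\delta))$ decrease to the finite set $\phi_c(\mathcal C(c))$, so their measures tend to zero. By (5), Property 3(i) and (3), after discarding initial parts,
$$\sup_t\int_t^{t+2}\|\dot\alpha_k\|^2\to0.$$
Thus the oscillation of $f_k$ on $[t,t+2]$ tends to zero uniformly in $t$. Each interval $[t,t+1]$ also contains a time at which the inclusion holds and the velocity is uniformly small. Apply Property 2 from that time. Discarding one more unit of time, we obtain numbers $\eta_k\to0$ with
$$\|\dot\alpha_k\|\le\eta_k,\qquad\operatorname{dist}(\alpha_k,\mathcal C(c))\le\eta_k\quad\text{for a.a. }t. \tag{9}$$
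The second bound follows from the first, because $P$ is compact and the graph of $N_P$ is closed.

The set $\mathcal C(c)$ is a finite union of polytopes and contains no ring. It is therefore a finite forest with straight edges. The $\omega$-limit sets of the $\alpha_k$ are compact and connected. We may assume that they converge in the Hausdorff metric to a connected set $\Omega\subset\mathcal C(c)$, which has positive diameter by Step 1. So $\Omega$ contains a segment
$$J=\{\alpha_*+sv:|s|\le2r\},\qquad\|v\|=1,$$
in the interior of an edge. We may take $r>0$ as small as we wish.

Removing $\operatorname{ri}J$ from the forest leaves two disjoint compact sets $\Gamma_\pm$ with $\Gamma_\pm\cap J=\{\alpha_*\pm2rv\}$. Any other components are included in $\Gamma_-$. Put $s=\langle\alpha-\alpha_*,v\rangle$. On a small neighborhood of $\mathcal C(c)$, define $\Theta=\pm r$ near $\Gamma_\pm$ and $\Theta=\max\{-r,\min\{s,r\}\}$ near $J$. These definitions agree on overlaps, so $\Theta$ is continuous.

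For large $k$, the function $\Theta(\alpha_k(t))$ takes both values $\pm r$ at arbitrarily late times. Hence there are arbitrarily late *crossings* in both directions. A crossing is an interval $[t_1,t_2]$ on which $|s|\le r$ and $\operatorname{dist}(\alpha_k,J)\le\eta_k$, and over which $s$ moves from one end of $[-r,r]$ to the other. By (9), $t_2-t_1\ge1$ for large $k$.

**Step 3. Local equations during a crossing.**

Put $u_*=c-Q\alpha_*$. Let $F$ be the face with $\alpha_*\in\operatorname{ri}F$, let $G$ be the face exposed by $u_*$, and let $K$ be as in Proposition 2. Since $J\subset\mathcal C(c)$, we have $-sQv\in N_K(sv)$ for small $s$ of both signs. Hence $v\in L_F$ and $Qv\perp L_G$. The pair $(F,G)$ is flat and relevant, so (b) applies.

Let $X=L_G\cap v^\perp$, with orthogonal projector $\Pi$. Put $A=\Pi Q|_X$ and $K'=K\cap X$. Fix $r$ so small that, by (9), Proposition 2 applies to $(\alpha_k,u_k)$ during every crossing when $k$ is large. We now omit the index $k$. During a crossing, $\alpha=\alpha_*+sv+z$ with $z\in K'$ and $\|z\|\le\eta$, and
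$$\dot s=\langle p(\alpha)+\xi,v\rangle,\qquad\dot z\in-Az+\Pi(p(\alpha)+\xi)-N_{K'}(z). \tag{10}$$
The normal cone in (10) is taken in $X$.

The largest subspace contained in $K'$ is $X_0=L_F\cap v^\perp$. By (b), $A$ is nonsingular and has as many negative eigenvalues as its compression to $X_0$. By interlacing, this compression is nonsingular. By additivity of inertia, its Schur complement in $A$ is positive definite. Eliminating the $X_0$-component from
$$h\in Az+N_{K'}(z)$$
therefore leaves a strongly monotone variational inequality. So this inclusion has a unique solution $z=S(h)$ for every $h\in X$. The map $S$ is Lipschitz, and $S(0)=0$.

For large $k$, the contraction principle defines a continuous curve $\beta$ and a scalar function $\theta$ on $[-r,r]$ by
$$\beta(s)=\alpha_*+sv+S\big(\Pi p(\beta(s))\big),\qquad\theta(s)=\langle p(\beta(s)),v\rangle.$$
They depend on $p$, but not on the crossing. The curve $\beta$ plays the role of a slow manifold, although it need not be smooth, invariant or attracting.

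**Step 4. The function $\theta$ determines the direction of motion.**

We claim that, for a.a. $t$ in a sufficiently late crossing,
$$|\dot s(t)-\theta(s(t))|\le\tfrac12|\theta(s(t))|+\omega(t),\qquad\int_{t_1}^{t_2}\omega=o(1)\quad(k\to\infty), \tag{11}$$
for some function $\omega\ge0$.

Fix $t_0\in[t_1,t_2]$, and put
$$s_0=s(t_0),\quad\beta_0=\beta(s_0),\quad\theta_0=\theta(s_0),\quad h_0=\Pi p(\beta_0),\quad z_0=S(h_0).$$
Let $\zeta=p(\alpha)-p(\beta_0)+\xi$. Then $\|\zeta\|\le\varepsilon\|\alpha-\beta_0\|+\bar\xi$, and (10) becomes
$$\dot s=\theta_0+\langle\zeta,v\rangle,\qquad\dot z=-m+\Pi\zeta,\qquad m\in Az-h_0+N_{K'}(z).$$
As $z=S(h_0+m)$, we have $\|z-z_0\|\le C\|m\|$.

Let $E$ be the value of $\frac12\langle z,Az\rangle-\langle h_0,z\rangle$ minus its value at $z_0$. The normal cone inequalities at $z_0$ and at $z$ give
$$-\tfrac12\|A\|\|z-z_0\|^2\le E\le\|m\|\|z-z_0\|+\tfrac12\|A\|\|z-z_0\|^2.$$
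Hence $|E|\le C_2\|m\|^2$ for a constant $C_2>0$. Since $z$, $z_0$ and $h_0$ are uniformly small, we may also enlarge $\eta_k\to0$ so that $|E|\le\eta^2$. As in (3),
$$-2\dot E=\|m\|^2+\|\dot z\|^2-\|\Pi\zeta\|^2.$$

Let $\kappa=1/(8C_2)$ and $\rho(t)=\exp(-2\kappa|t-t_0|)$. Multiply the last identity by $\rho$ and integrate by parts over $[t_1,t_2]$. The term $2\int\dot\rho E$ is at most $\frac12\int\rho\|m\|^2$ and can be absorbed. With $B=\eta^2(\rho(t_1)+\rho(t_2))$, we obtain
$$\int\rho\,(\|z-z_0\|^2+\|\dot z\|^2)\le C\Big(B+\int\rho\|\zeta\|^2\Big).$$
Integration by parts on each side of $t_0$, followed by the Cauchy–Schwarz inequality, gives
$$\kappa^2\int\rho\,(s-s_0)^2\le\int\rho\,\dot s^2\le C\Big(\theta_0^2+\int\rho\|\zeta\|^2\Big).$$
Thus $U=\int\rho\,(\|\alpha-\beta_0\|^2+\|\dot\alpha\|^2)$ satisfies
$$U\le C\Big(\theta_0^2+B+\int\rho\,\bar\xi^2+\varepsilon^2U\Big).$$
For large $k$ the last term can be absorbed. Since $t_2-t_1\ge1$, we also have $\|\alpha(t_0)-\beta_0\|^2\le CU$. Therefore
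$$\|\zeta(t_0)\|\le C\varepsilon\Big(|\theta_0|+\sqrt B+\Big(\int\rho\,\bar\xi^2\Big)^{1/2}\Big)+\bar\xi(t_0).$$
When $C\varepsilon\le\frac12$, this gives the inequality in (11) with
$$\omega(t_0)=\sqrt B+\Big(\int\rho\,\bar\xi^2\Big)^{1/2}+\bar\xi(t_0).$$

The integral of $\sqrt B$ with respect to $t_0$ is at most $2\eta/\kappa$. Because $\bar\xi$ is nonincreasing, the other two terms are at most
$$C\sum_{i\ge\lfloor t_1\rfloor}\exp(-\kappa|i-t_0|)\,\bar\xi(i),$$
where $i$ runs over integers. Their integral is at most $C\sum_{i\ge\lfloor t_1\rfloor}\bar\xi(i)$, which is below $1/k$ for a sufficiently late crossing. This proves (11).

**Step 5. Contradiction.**

By (11), $\dot s\ge-\omega$ whenever $\theta(s)\ge0$. On a late crossing from $r$ to $-r$, a change of variables gives
$$\operatorname{meas}\{s\in[-r,r]:\theta(s)\ge0\}=-\int_{t_1}^{t_2}\mathbf 1_{\{\theta(s(t))\ge0\}}\,\dot s\,dt\le\int_{t_1}^{t_2}\omega=o(1).$$
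A late crossing from $-r$ to $r$ gives the same bound for $\{\theta\le0\}$. Adding the two yields $2r=o(1)$, although $r$ is fixed. This completes the proof of Theorem 5.1. ∎

**Remark 3.** Conditions (a) and (b) are independent.

For $P=[0,1]^3$, $Q=ee^T-I$ and $c=e$, the only singular faces are the edges, so (b) holds. However, the six edges on which one coordinate is $0$ and another is $1$ form a critical ring.

For $P=[0,1]^2$, $Q=\operatorname{diag}(0,-1)$ and $c=0$, every $\mathcal C(c')$ is the product of a point or segment with a finite set, so (a) holds. However, (b) fails for $F=[0,1]\times\{0\}$ and $G=P$.

## 6. Applications

### 6.1. Support vector machines and generic programs

For the SVM polytope, $M\le3^n$. Each $L_F$ consists of the vectors orthogonal to $y$ and supported on some index set. Multiplying coordinates by the labels identifies $Q_F$ with the compression of a principal submatrix of the kernel matrix to the vectors with zero sum.

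Let $\mu_0$ be the least modulus of an eigenvalue of these compressions. If $\mu_0>0$, Theorem 4.1 gives the tolerance $\mu_0/3^{n+2}$ simultaneously for all labels and all $\gamma$. For any kernel matrix, adding $\lambda I$ makes $\mu_0$ positive for all but finitely many $\lambda$.

**Corollary 1.** *For a fixed $P$, the symmetric matrices $Q$ that fail to be robustly convergent at some input lie in an algebraic set of codimension at least two.*

*Proof.* Suppose that $Q$ is singular on at most one of the distinct subspaces $L_F$, and has nullity one there. All critical segments are then parallel, so (a) holds. A flat pair has $L_F=L_G$, so (b) holds.

Otherwise, either some nullity is at least two, a condition of codimension three, or the determinants on two distinct subspaces vanish. These determinants are irreducible polynomials in $Q$. They are not proportional: consider a positive semidefinite $Q$ whose kernel is a line lying in only one of the two subspaces. Their common zeros therefore have codimension at least two. ∎

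With delays, Theorem 4.2 shows that the exceptional set is exactly the hypersurface $\prod_F\det Q_F=0$.

**Corollary 2.** *Let $Q$ be positive semidefinite. The network is robustly convergent at $c$ if and only if $\operatorname{nul}F\le1$ for every relevant face. Otherwise, an arbitrarily small affine perturbation with skew-symmetric linear part produces a periodic orbit with $\xi=0$.*

*Proof.* Under the nullity condition, each nearby $\mathcal C(c')$ is convex of dimension at most one, and all indices vanish. So (a) and (b) hold. If $v_1,v_2\in\ker Q_F$ are orthonormal and $F$ is relevant, choose $c'$ and $\alpha_*$ by (R2), and take
$$p(\alpha)=c'-c+\eta(v_2v_1^T-v_1v_2^T)(\alpha-\alpha_*).$$
Small circles about $\alpha_*$ in the plane of $v_1,v_2$ are periodic orbits. ∎

### 6.2. Cellular neural networks

Let $g$ be the projector onto $[-1,1]^n$. The Chua–Yang network [4] is
$$\dot z=-z+Tg(z)+c. \tag{12}$$
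The next result gives generic robustness, studied in [8] for a third-order family, in every dimension and uniformly in the input.

**Theorem 6.1.** *Let $T$ be symmetric, and let all principal minors of $I-T$ be nonzero. There is $\varepsilon>0$, depending only on $T$, such that all trajectories still converge when a transient and a perturbation $p(z(t-\tau_1),\dots,z(t-\tau_q))$ of gain $\varepsilon$ are added to (12). This holds for every $c$ and all bounded delays.*

*Proof.* For $\varepsilon<1$, trajectories with continuous initial data are bounded, because $g$ is bounded. Put $Q=I-T$, $x=g(z)$ and $m=Qx-c+z-x$. Consider $\dot z=-m+\zeta$ with $\|\zeta\|\le\delta$. We use a merit function of the type in [13]:
$$V(z)=\phi_c(x)+\tfrac\kappa2\|m\|^2,\qquad\kappa=(1+\|Q\|^2)^{-1}.$$
Let $\Lambda$ be the coordinate projector onto the indices with $|z_i|<1$. For a.a. $t$, we have $\dot x=\Lambda\dot z$ and $\dot m=(Q\Lambda+I-\Lambda)\dot z$. With constants depending only on $T$,
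$$\begin{aligned}\dot V&\le-\|\Lambda m\|^2-\kappa\|(I-\Lambda)m\|^2-\kappa\langle m,Q\Lambda m\rangle+C\delta\|m\|\\&\le-\tfrac\kappa2\|m\|^2+C\delta\|m\|.\end{aligned}$$
Let $C'=\max\{1,4C/\kappa\}$. Outside $Z=\{\|m\|\le C'\delta\}$ we have $\|\dot z\|\le2\|m\|$, and hence $\dot V\le-\frac\kappa8\delta\|\dot z\|$.

Divide $Z$ among the $3^n$ closed regions on which $g$ is affine. On each region, the linear part of $m$ has determinant equal to $1$ or to a principal minor of $Q$. So each piece has diameter $O(\delta)$. By Property 1, $V$ varies by $O(\delta^2)$ on it. Property 3 now bounds the amplitude by $C''\delta$, with $C''$ independent of $c$. The first paragraph of the proof of Theorem 4.1 applies whenever $\varepsilon<\min\{1,1/C''\}$. ∎

## 7. Conclusion

Robust convergence of the projected gradient network of a quadratic program on a polytope is decided by its equilibria. When delays are allowed, the obstruction is a segment of critical points for a nearby input. Without delays, it is a ring of equilibria that a small perturbation can create.

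Two limitations remain. First, necessity in Theorem 5.1 uses nonlinear perturbations and an exponentially decaying disturbance. For constant errors in $Q$ and $c$ alone, our criterion is sufficient, but we have shown it to be necessary only for positive semidefinite $Q$. Second, the order $\mu/M$ of the tolerance is optimal over all polytopes, but we do not know whether the factor $3^n$ is needed for the SVM polytope itself.
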